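\documentclass[11pt,parskip=half,abstract=true]{scrartcl}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}
\setkomafont{sectioning}{\normalcolor\bfseries}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{remark}[definition]{Remark}
\newtheorem{example}[definition]{Example}

\newcommand{\IP}{\mathbb{P}}
\newcommand{\IE}{\mathbb{E}}
\newcommand{\IR}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\fA}{\mathfrak{A}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\dd}{\mathrm{d}}

\begin{document}

\begin{center}
{\bfseries\Large On the extendibility of extreme-value copulas\\ with unimodal Pickands measure}\par
\vspace{0.5cm}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We show that every exchangeable bivariate extreme-value copula with unimodal Pickands measure is a margin of an exchangeable extreme-value copula in dimension five, and that five cannot be replaced by six. It suffices that the Pickands density is unimodal after multiplication by $(q(1-q))^{3/2}$. Within this larger class, the dimension guaranteed by a given tail dependence coefficient $\lambda$ equals five for $2/3\le\lambda<1$, and has exact order $1/(\lambda\log(1/\lambda))$ as $\lambda\to0$. Finally, for each $n\ge3$ we exhibit an exchangeable $n$-variate extreme-value copula whose Pickands measure is uniform on a convex polytope and which has no exchangeable extreme-value extension to dimension $n+1$.
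\end{abstract}

\section{Introduction}

An exchangeable extreme-value copula is called \emph{$d$-extendible} if it is a margin of an exchangeable $d$-variate extreme-value copula, and \emph{infinitely extendible} if this holds for arbitrarily large $d$. The infinitely extendible copulas have a canonical mixture representation, due to \cite{mai20a}. The infinite extendibility problem for this and other families is surveyed in \cite{mai20b}; for later work see \cite{brueck20,newman26}. Less is known for finite $d$. A criterion for general exchangeable laws is given in \cite{konst19}, but it involves all bounded test functions and does not reveal which features of a model make an extension possible.

An exchangeable bivariate extreme-value copula corresponds to the law of a random variable $Q$ on $[0,1]$ that is symmetric about $1/2$. Its dependence function is
\begin{gather}
A(x)=2\,\IE\big[\max\{xQ,(1-x)(1-Q)\}\big],\quad x\in[0,1],\label{pick}
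\end{gather}
the copula is $C_A(u,v)=(uv)^{A(\log u/\log(uv))}$, and the law of $Q$ is the (normalized) \emph{Pickands measure}. Two results of \cite{ms19} are our starting point. By their Lemma 2.5, the copula is not even $3$-extendible if $Q$ takes only two values $q$ and $1-q$ with $0<q<1/2$. By their Lemma 3.2(b), if the copula is infinitely extendible and $Q$ has a continuous density $f_Q$, then the function
\begin{gather}
q\mapsto\big(q\,(1-q)\big)^{3/2}f_Q(q)\label{weighted}
\end{gather}
takes its maximum at $q=1/2$. Both results say that a lack of mass in the center obstructs extensions. We ask for a converse:
\begin{quote}
\textit{If the Pickands measure is unimodal, or merely the function (\ref{weighted}) is, to which dimension can the copula be extended?}
\end{quote}
The answer is five. Every such copula is $5$-extendible (Theorem \ref{thm_five}). On the other hand, if $Q$ is uniform on $[0.45,0.55]$, then no six-dimensional copula of any kind has all its bivariate margins equal to $C_A$ (Theorem \ref{thm_six}). A maximum of (\ref{weighted}) at $1/2$, without unimodality, does not even guarantee dimension three (Remark \ref{rem_shapes}).

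We complement this in two ways. First, we determine up to a constant factor how the guaranteed dimension grows as the tail dependence coefficient tends to zero (Theorem \ref{thm_lambda}). Second, we show that the phenomenon is confined to bivariate copulas. In each dimension $n\ge3$, a Pickands measure that is uniform on a permutation invariant convex polytope may fail to be $(n+1)$-extendible (Theorem \ref{thm_multi}).

\subsection{Where does the number five come from?}\label{sec_why}

On a logarithmic scale, the problem is to find $d$ random points $Y_1,\ldots,Y_d$ on the real line whose pairwise differences have a prescribed distribution, when the pair $(i,j)$ is counted with the weight $e^{(Y_i+Y_j)/2}$. Let us ignore the weights for a moment. Three points can then be found for every symmetric unimodal law, because there are three variables with this law and sum zero, see \cite{ru02}. In fact, five points can be found. Two draws without replacement from $\{0,0,1,2,2\}$ have a difference which is uniform on $\{-2,\ldots,2\}$. Using independent random orderings of this multiset as the successive base-five digits of five numbers makes all their differences uniform on an interval, and scale mixtures give all symmetric unimodal laws.

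This is a continuous version of a known phenomenon in design theory. A \emph{perfect difference family} is a collection of $k$-element sets of integers whose positive differences cover $\{1,\ldots,m\}$ exactly once. Such families exist for $k\le5$ but not for $k\ge6$, see \cite{bkt78} and the account in \cite{liu25}. Modulo five, the multiset above is a translate of a Paley difference multiset, see \cite{buratti99}. Digitwise constructions are used for difference systems in \cite{kt79} and for couplings of uniform variables in \cite{cm05}. Our upper bounds rest on the Fourier argument that \cite{leech56}, following R\'edei and R\'enyi, applied to difference bases.

For extreme-value copulas the weights cannot be ignored. They destroy the invariance under scaling, and they unbalance the multiset $\{0,0,1,2,2\}$ at every scale. The main step below is to replace it by mixtures of multisets, in base seven and base nine, which are exactly balanced in the presence of the weights. We are not aware of an earlier link between difference families and extreme-value copulas.

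\subsection{Why is the question relevant?}

A symmetric Pickands density is easy to specify or to fit for one pair of risks. Using it for every pair in a homogeneous portfolio presumes that a joint model exists. Our results give a condition for this which can be read off a plot, together with the portfolio sizes for which the condition can be trusted. They also show that extendibility can fail for a density as plain as a uniform one, with the failure first appearing in dimension six.

\subsection{Organization of the article and notations}

Section \ref{sec_biv} proves the extension to dimension five and its optimality. Section \ref{sec_weak} treats weak tail dependence, and Section \ref{sec_multi} treats copulas of dimension $n\ge3$.

We write $\delta_t$ for the Dirac measure at $t$ and $S_d$ for the unit simplex in $\IR^d$. The set of functions (\ref{pick}) with symmetric $Q$ is denoted by $\fA^X$, and $\fA^X_d$ is the subset for which $C_A$ is $d$-extendible. We use the following standard facts, see \cite{dehaan84} and \cite[Section 5.4]{resnick87}.

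The stable tail dependence functions $\ell(\vec x)=-\log C(e^{-x_1},\ldots,e^{-x_d})$ of extreme-value copulas $C$ are exactly the functions $\IE[\max_i x_iZ_i]$, where $Z_1,\ldots,Z_d\ge0$ have unit means. One may always take $\vec Z=d\,\vec Q$ with $\vec Q\in S_d$. The law of $\vec Q$ is then unique and is the Pickands measure of $C$. The \emph{exponent measure} $\Lambda$ on $[0,\infty)^d\setminus\{\vec0\}$ is given by
\begin{gather}
\int\phi\,\dd\Lambda=d\,\IE\Big[\int_0^\infty\phi(r\vec Q)\,\frac{\dd r}{r^2}\Big].\label{expo}
\end{gather}
The exponent measure of a margin is the corresponding projection of $\Lambda$, with the origin removed. If $\vec X$ has copula $C$ and unit Fr\'echet margins, then
\begin{gather}
\lim_{k\to\infty}k\,\IE[\phi(\vec X/k)]=\int\phi\,\dd\Lambda\label{vague}
\end{gather}
for every bounded continuous $\phi$ that vanishes near the origin.

\section{Bivariate models with unimodal profile}\label{sec_biv}

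\subsection{The profile: Definition and geometry}

Let $A\in\fA^X$ and put $T:=\log(Q/(1-Q))\in[-\infty,\infty]$. The \emph{profile} of $A$ is the finite symmetric measure
\begin{gather*}
\eta(B):=\IE\big[2\sqrt{Q(1-Q)}\;\I_{\{T\in B\}}\big],\quad B\subset\IR\mbox{ Borel}.
\end{gather*}
On $\{0<Q<1\}$ we have $2\sqrt{Q(1-Q)}=1/\cosh(T/2)$ and $2Q=e^{T/2}/\cosh(T/2)$. With $b:=\IP(Q\in\{0,1\})$ it follows that
\begin{gather}
A(x)=b+\int_\IR\max\{xe^{t/2},(1-x)e^{-t/2}\}\,\eta(\dd t),\qquad \int_\IR\cosh(t/2)\,\eta(\dd t)=1-b.\label{rep}
\end{gather}
Since $A$ determines the law of $Q$, this is an affine bijection between $\fA^X$ and the symmetric measures $\eta$ with $\int\cosh(t/2)\,\eta(\dd t)\le1$. Where $Q$ has a density, $\eta$ has the density
\begin{gather*}
h(t)=2\,\big(q(1-q)\big)^{3/2}f_Q(q),\qquad q=\frac{e^t}{1+e^t}.
\end{gather*}
Up to the factor two, this is the function (\ref{weighted}) on the logit scale.

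\begin{definition}[Unimodal profile]
We denote by $\fA^U$ the set of all $A\in\fA^X$ whose profile has a non-increasing density on $(0,\infty)$. Equivalently, the law of $Q$ has a density on $(1/2,1)$ for which (\ref{weighted}) is non-increasing. Atoms of $Q$ at $0$, $1/2$ and $1$ are allowed.
\end{definition}

Since $q(1-q)$ decreases on $(1/2,1)$, every symmetric unimodal $Q$ yields an element of $\fA^U$.

\begin{example}[The flat models]\label{ex_flat}
For $0<L<\infty$, let $A_L$ be the dependence function whose profile has the density $\I_{[-L,L]}/(4\sinh(L/2))$. It has $b=0$. The limits as $L\to0$ and $L\to\infty$ are co-monotonicity $A_0$, with profile $\delta_0$, and independence $A_\infty\equiv1$, with profile zero.

As in Khinchine's representation of unimodal laws, each $A\in\fA^U$ is a probability mixture
\begin{gather}
A=\int_{[0,\infty]}A_L\,\mu(\dd L).\label{mix}
\end{gather}
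Indeed, choose $h$ right-continuous on $(0,\infty)$, and put $\mu(\{0\})=\eta(\{0\})$, $\mu(\{\infty\})=b$, and $\mu(\dd L)=-4\sinh(L/2)\,\dd h(L)$ on $(0,\infty)$.
\end{example}

To avoid normalizing constants, we let $\K_d$ be the set of all non-negative multiples of profiles of those $A\in\fA^X_d$ which have $b=0$. The next lemma expresses standard operations on spectral vectors in terms of profiles. The convolution in (c) corresponds to the multiplication of $D$-norms in \cite{falk15}.

\begin{lemma}[Operations that preserve extendibility]\label{lem_ops}
Let $d\ge2$.
\begin{itemize}
\item[(a)] $\fA^X_d$ is closed under pointwise limits and under probability mixtures.
\item[(b)] If $Y_1,\ldots,Y_d$ are real random variables with $\IE[e^{Y_i}]<\infty$, then
\begin{gather*}
\IE\Big[\sum_{i\ne j}e^{(Y_i+Y_j)/2}\,\delta_{Y_i-Y_j}\Big]\in\K_d.
\end{gather*}
\item[(c)] $\K_d$ is a convex cone which is closed under convolution.
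\end{itemize}
\end{lemma}

\begin{proof}
The exchangeable laws of $\vec Q$ on $S_d$ form a weakly compact convex set. Its image under the continuous affine map given by $A(x)=d\,\IE[\max\{xQ_1,(1-x)Q_2\}]$ is $\fA^X_d$. Hence $\fA^X_d$ is compact and convex, which gives (a) and shows that $\K_d$ is a convex cone.

The elements of $\fA^X_d$ are exactly the functions $\IE[\max\{xZ_1,(1-x)Z_2\}]$, where $\vec Z\in[0,\infty)^d$ is exchangeable with unit means. Factoring out $\sqrt{Z_1Z_2}$ on $\{Z_1Z_2>0\}$ and comparing with (\ref{rep}), we find
\begin{gather*}
b=\IE\big[Z_1\,\I_{\{Z_2=0\}}\big],\qquad\eta(B)=\IE\big[\sqrt{Z_1Z_2}\;\I_{\{Z_1Z_2>0,\ \log(Z_1/Z_2)\in B\}}\big].
\end{gather*}
For (b), let $\vec Z$ be a uniformly random permutation of $(e^{Y_1},\ldots,e^{Y_d})$, scaled to have unit means. For (c), note that the componentwise product of two independent vectors $\vec Z,\vec Z'$ has the profile $\eta*\eta'$. The quantity $1-b=\int e^{t/2}\,\eta(\dd t)$ is multiplicative under convolution, so $b=0$ is preserved.
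\end{proof}

\subsection{Embedding into dimension five}

We first treat profiles which are constant on an arithmetic progression. They will serve as digits.

\begin{lemma}[Balanced digits]\label{lem_digits}
The measure $\sum_{j=-m}^m\delta_{2j\log w}$ belongs to $\K_5$ in each of the following cases:
\begin{itemize}
\item[(a)] $m=3$ and $w\ge1.23$;
\item[(b)] $m=4$ and $1<w\le1.18$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $s:=1/w$. We call a vector $(c_0,\ldots,c_m)$ \emph{attainable} if $\sum_{j=-m}^mc_{|j|}\,\delta_{2j\log w}\in\K_5$. The attainable vectors form a convex cone. For a multiset $\{k_1,\ldots,k_5\}$ in $\{0,\ldots,m\}$, Lemma \ref{lem_ops}(b) with $Y_i=2k_i\log w$ shows that
\begin{gather}
c_j=\sum_{i\ne l\,:\,k_i-k_l=j}w^{k_i+k_l},\quad j=0,\ldots,m,\label{cj}
\end{gather}
is attainable. The sum runs over ordered pairs, so each tie is counted twice in $c_0$.

Let $\vec e_0,\ldots,\vec e_m$ be the unit vectors and let $1\le j\le m$. The multisets $\{0,0,0,0,0\}$, $\{0,0,0,0,j\}$ and $\{0,0,0,j,j\}$ yield
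\begin{gather*}
20\,\vec e_0,\qquad12\,\vec e_0+4w^j\,\vec e_j,\qquad(6+2w^{2j})\,\vec e_0+6w^j\,\vec e_j.
\end{gather*}
Hence $\vec e_0$ and $\gamma_j\vec e_0+\vec e_j$ are attainable, where
\begin{gather*}
\gamma_j:=\min\{3s^j,\ s^j+w^j/3\}\le4/3.
\end{gather*}
For the last bound, use the second term if $1\le w^j\le3$ and the first term otherwise.

It therefore suffices to find an attainable vector $\vec c$ and a number $M>0$ with
\begin{gather}
c_1,\ldots,c_m\le M\qquad\mbox{and}\qquad c_0+\sum_{j=1}^m\gamma_j\,(M-c_j)\le M.\label{fill}
\end{gather}
Indeed, adding to $\vec c$ the vectors $(M-c_j)(\gamma_j\vec e_0+\vec e_j)$, and then a non-negative multiple of $\vec e_0$, produces $(M,\ldots,M)$. We build $\vec c$ from the rows of the following table, which lists the vectors (\ref{cj}) divided by $w^m$.
\begin{center}
\begin{tabular}{clccccc}
\toprule
$m$ & multiset & $c_0$ & $c_1$ & $c_2$ & $c_3$ & $c_4$\\
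\midrule
$3$ & $\{0,0,1,2,3\}$ & $2s^3$ & $w^2+1+2s^2$ & $w+2s$ & $2$ & \\
$3$ & $\{0,0,0,2,3\}$ & $6s^3$ & $w^2$ & $3s$ & $3$ & \\
\midrule
$4$ & $\{0,0,1,3,4\}$ & $2s^4$ & $w^3+2s^3$ & $1$ & $w+2s$ & $2$\\
$4$ & $\{0,0,2,3,4\}$ & $2s^4$ & $w^3+w$ & $w^2+2s^2$ & $2s$ & $2$\\
$4$ & $\{0,1,2,4,4\}$ & $2w^4$ & $s+s^3$ & $2w^2+s^2$ & $2w$ & $2$\\
$4$ & $\{0,0,2,4,4\}$ & $2w^4+2s^4$ & $0$ & $2w^2+2s^2$ & $0$ & $4$\\
\bottomrule
\end{tabular}
\end{center}

(a) The sum of the first two rows is
\begin{gather*}
\vec c=(8s^3,\ 2w^2+1+2s^2,\ w+5s,\ 5).
\end{gather*}
Take $M:=c_1$. Then $M\ge5=c_3$. The difference $M-c_2=2w^2-w+1-5s+2s^2$ exceeds $0.05$ at $w=1.23$, and its derivative with respect to $w$ is $4w-1+5s^2-4s^3>0$. So $M\ge c_2$ for $w\ge1.23$. Furthermore,
\begin{align*}
M-c_0-3s^2(M-c_2)-3s^3(M-c_3)&=2w^2-5-3s-s^2+19s^3-6s^4-6s^5\\
&=s^5\,(w-1)\,p(w),
\end{align*}
where
\begin{align*}
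p(w)&=2w^6+2w^5-3w^4-6w^3-7w^2+12w+6\\
&=2(w^2+w)\big(w^2-\tfrac32\big)^2+3(w^2-2)^2+\tfrac12(w^2+15w-12)
\end{align*}
is positive for $w\ge1$. Since $\gamma_j\le3s^j$, this proves (\ref{fill}).

(b) We combine the last four rows with the coefficients $2w$, $1$, $1$ and $1/2$. This gives
\begin{align*}
c_0&=3w^4+4s^3+3s^4, & c_1&=2w^4+w^3+w+s+4s^2+s^3,\\
c_2&=4w^2+2w+4s^2, & c_3&=2w^2+2w+4+2s,
\end{align*}
and $c_4=4w+6$. Take $M:=10+\frac{23}{4}(w-1)$. The functions $c_1,\ldots,c_4$ are convex in $w$ and equal $M=10$ at $w=1$. At $w=1.18$ they are at most $11.03$, $10.81$, $10.84$ and $10.72$, respectively, whereas $M=11.035$. Hence $c_1,\ldots,c_4\le M$ on $[1,1.18]$.

Since $\gamma_j\le4/3$, it remains to show that the function
\begin{align*}
\Delta(w)&:=3(M-c_0)-4\sum_{j=1}^4(M-c_j)\\
&\;=-w^4+4w^3+24w^2+36w+40+12s+32s^2-8s^3-9s^4-13M
\end{align*}
is non-negative on $[1,1.18]$. We have $\Delta(1)=0$ and $\Delta'(1)=76-13\cdot23/4=5/4$. Using $s^3\ge s^4\ge s^5\ge s^6$, we obtain on this interval
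\begin{align*}
\Delta''(w)&=60-12(w-1)^2+24s^3+192s^4-96s^5-180s^6\\
&\ge60(1-s^4)-12(w-1)^2\ \ge\ 12(w-1)\Big(\frac5w-(w-1)\Big)\ \ge\ 0.
\end{align*}
Thus $\Delta\ge0$, and (\ref{fill}) holds.
\end{proof}

The two ranges of $w$ in Lemma \ref{lem_digits} do not meet. What matters, however, is the total width $(2m+1)\log w$ of a digit, and every width is covered.

\begin{theorem}[Unimodality implies $5$-extendibility]\label{thm_five}
We have $\fA^U\subset\fA^X_5$. In particular, every bivariate extreme-value copula with symmetric unimodal Pickands measure is a margin of an exchangeable five-variate extreme-value copula.
\end{theorem}

\begin{proof}
The copulas of $A_0$ and $A_\infty$ are infinitely extendible. By (\ref{mix}) and Lemma \ref{lem_ops}(a), it suffices to show $A_L\in\fA^X_5$ for $0<L<\infty$. Put $L_0:=L$ and define for $k\ge1$
\begin{gather*}
m_k:=\begin{cases}3,&\mbox{if }e^{L_{k-1}}\ge4.3,\\4,&\mbox{otherwise,}\end{cases}\qquad L_k:=\frac{L_{k-1}}{2m_k+1},\qquad w_k:=e^{L_k}.
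\end{gather*}
Since $1.23^7<4.3<1.18^9$, each pair $(m_k,w_k)$ is covered by Lemma \ref{lem_digits}. So the uniform law $\nu_k$ on $\{2jL_k:|j|\le m_k\}$ lies in $\K_5$. By Lemma \ref{lem_ops}(c), so does $\rho_k:=\nu_1*\cdots*\nu_k$.

Let $U_a$ denote the uniform law on $[-a,a]$. The intervals of length $2L_k$ centered at the atoms of $\nu_k$ tile $[-L_{k-1},L_{k-1}]$. Hence $\nu_k*U_{L_k}=U_{L_{k-1}}$, and by induction $\rho_k*U_{L_k}=U_L$. As $L_k\to0$, the laws $\rho_k$ converge weakly to $U_L$, and all of them are supported in $[-L,L]$. By (\ref{rep}), the dependence functions with profiles $\rho_k/\int\cosh(t/2)\,\rho_k(\dd t)$ converge pointwise to $A_L$. They belong to $\fA^X_5$, which is closed.
\end{proof}

\subsection{Impossibility of embedding into dimension six}

As recalled in \cite[Section 1.1]{ms19}, extreme-value copulas are positively associated. This controls monotone functions of the components. Oscillating functions can still be negatively correlated, and this yields an obstruction which applies to arbitrary extensions.

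\begin{lemma}[A necessary condition in finite dimension]\label{lem_fourier}
Let $A\in\fA^X$ have the profile $\eta$. Suppose that some $d$-dimensional copula, not necessarily exchangeable or of extreme-value type, has all its bivariate margins equal to $C_A$. Then
\begin{gather*}
\hat\eta(\xi):=\int_\IR\cos(\xi t)\,\eta(\dd t)\ge-\frac1{d-1},\quad\xi\in\IR.
\end{gather*}
\end{lemma}

\begin{proof}
Let $\vec X$ have this copula and unit Fr\'echet margins. For a continuous function $\psi:\IR\to\mathbb C$ with compact support, put $\varphi(z):=\sqrt z\,\psi(\log z)$ and $\varphi(0):=0$. By (\ref{expo}) and (\ref{vague}), for $i\ne j$ and $k\to\infty$,
\begin{align*}
k\,\IE\big[|\varphi(X_i/k)|^2\big]&\to\int_\IR|\psi(u)|^2\,\dd u,\\
k\,\IE\big[\varphi(X_i/k)\,\overline{\varphi(X_j/k)}\big]&\to\int_\IR\int_\IR\psi(u+t)\,\overline{\psi(u)}\,\dd u\,\eta(\dd t).
\end{align*}
In the second line we substituted $u=\log(r(1-Q))$ in (\ref{expo}). Expanding the non-negative quantity $k\,\IE[|\sum_i\varphi(X_i/k)|^2]$, we obtain
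\begin{gather*}
\int_\IR|\psi(u)|^2\,\dd u+(d-1)\int_\IR\int_\IR\psi(u+t)\,\overline{\psi(u)}\,\dd u\,\eta(\dd t)\ge0.
\end{gather*}
Now take $\psi(u)=e^{\mathrm i\xi u}\chi(u/R)/\sqrt R$, where $\chi$ is real, continuous and compactly supported with $\int\chi^2=1$. The first term equals one. The inner integral is bounded by one in modulus and tends to $e^{\mathrm i\xi t}$ as $R\to\infty$. The claim follows by dominated convergence and the symmetry of $\eta$.
\end{proof}

The profile of the flat model $A_L$ has total mass and Fourier transform
\begin{gather*}
\beta_L:=\frac{L}{2\sinh(L/2)},\qquad\hat\eta(\xi)=\beta_L\,\frac{\sin(\xi L)}{\xi L}.
\end{gather*}
Since $\sin(4.5)/4.5<-0.217<-1/4.61$, a copula as in Lemma \ref{lem_fourier} can exist for $A_L$ only if
\begin{gather}
d-1\le\frac{4.61}{\beta_L}.\label{upper}
\end{gather}

\begin{theorem}[Five is optimal]\label{thm_six}
Let $A=A_L$ with $0<L\le\log4$, or let $A$ be given by (\ref{pick}) with $Q$ uniform on $[0.45,0.55]$. Then $A\in\fA^U$, but no six-dimensional copula has all its bivariate margins equal to $C_A$.
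\end{theorem}

\begin{proof}
In the first case $\beta_L\ge\beta_{\log4}=\frac43\log2>0.924$, so the right-hand side of (\ref{upper}) is smaller than five.

In the second case the profile is supported on $[-L,L]$ with $L=\log(11/9)>1/5$. On $[0,L]$ its density decreases from $h(0)=5/2$ to $h(L)=\frac52\,(0.99)^{3/2}>\frac52\cdot0.985$. For $\xi=3\pi/(2L)$, integration by parts gives
\begin{align*}
\hat\eta(\xi)=\frac2\xi\Big(-h(L)-\int_0^L\sin(\xi t)\,h'(t)\,\dd t\Big)\le\frac2\xi\big(h(0)-2h(L)\big)<-\frac{2\cdot0.97}{3\pi}<-\frac15.
\end{align*}
Lemma \ref{lem_fourier} excludes $d=6$.
\end{proof}

\begin{remark}[A weaker and a stronger shape condition]\label{rem_shapes}
Unimodality lies between two conditions with very different consequences.
\begin{itemize}
\item \emph{A maximum of (\ref{weighted}) at $1/2$ does not guarantee dimension three.} For $Q$ uniform on $\{1/3,2/3\}$ we have $\hat\eta(\pi/\log2)=-2\sqrt2/3<-1/2$. Replace the two atoms by narrow continuous bumps, and add a continuous spike at $1/2$ with great height and very small mass. Then (\ref{weighted}) is maximal at $1/2$, while the strict inequality persists.
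\item \emph{A profile with convex density on $(0,\infty)$ guarantees every dimension.} As in the proof of P\'olya's criterion for characteristic functions, such a density is a mixture of the functions $\max\{L-|t|,0\}$. These define elements of $\K_d$ for all $d$: apply Lemma \ref{lem_ops}(b) to independent $Y_i$ with density proportional to $e^{-y/2}$ on $[0,L]$. Lemma \ref{lem_ops}(a) then gives the claim.
\end{itemize}
\end{remark}

\section{Extendibility under weak tail dependence}\label{sec_weak}

The copulas in Theorem \ref{thm_six} are strongly dependent, and one may expect more room when the dependence is weak. We measure its strength by the tail dependence coefficient $\lambda$, and we also use the total mass $\beta$ of the profile:
\begin{gather*}
\lambda:=2\big(1-A(1/2)\big)=\int_\IR e^{-|t|/2}\,\eta(\dd t),\qquad\beta:=\eta(\IR).
\end{gather*}
The next construction places one point at the origin and $d-1$ independent points below it. Their common law is found from a factorization of Wiener--Hopf type, and unimodality ensures that the factor is non-negative.

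\begin{lemma}[A sufficient condition in arbitrary dimension]\label{lem_wh}
Let $A\in\fA^U$ with $\lambda>0$, and let $d\ge3$. If
\begin{gather}
d-1<\frac{3+\beta}{\beta+3\lambda/2},\label{suff}
\end{gather}
then $A\in\fA^X_d$.
\end{lemma}

\begin{proof}
Replace $L$ in (\ref{mix}) by $\min\{\max\{L,1/k\},k\}$. As $k\to\infty$, the resulting dependence functions converge to $A$, and their coefficients converge to $\lambda$ and $\beta$ by bounded convergence. Since (\ref{suff}) is strict and $\fA^X_d$ is closed, we may assume that $b=0$ and that $\eta$ has a density $h$. Then
\begin{gather*}
\int_0^\infty h(t)\,\dd t=\frac\beta2,\qquad\int_0^\infty e^{-t/2}h(t)\,\dd t=\frac\lambda2,\qquad\int_0^\infty(e^{t/2}+e^{-t/2})\,h(t)\,\dd t=1.
\end{gather*}

For $g\in L^1(0,\infty)$ and $t>0$ put $(g\star g)(t):=\int_0^\infty g(u)\,g(u+t)\,\dd u$. Then $\int g\star g=\frac12(\int g)^2$, and
\begin{align}
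\|g\star g-\tilde g\star\tilde g\|_1&\le\frac12\int_0^\infty\!\!\int_0^\infty|g(u)g(v)-\tilde g(u)\tilde g(v)|\,\dd u\,\dd v\nonumber\\
&\le\frac{\|g\|_1+\|\tilde g\|_1}{2}\,\|g-\tilde g\|_1.\label{lip}
\end{align}
We first solve, for $0\le\varepsilon<3/\beta$, the equation
\begin{gather}
g+g\star g=\varepsilon h\quad\mbox{on }(0,\infty).\label{wh}
\end{gather}
Let $G:=\sqrt{1+\varepsilon\beta}-1\in[0,1)$, so that $G+G^2/2=\varepsilon\beta/2$. The set
\begin{gather*}
\mathcal G:=\Big\{g\in L^1(0,\infty)\,:\,0\le g\le\varepsilon h,\ \int_0^\infty g(t)\,\dd t=G\Big\}
\end{gather*}
is closed and contains $2Gh/\beta$. Because $h$ is non-increasing, each $g\in\mathcal G$ satisfies
\begin{gather*}
0\le(g\star g)(t)\le\varepsilon\int_0^\infty g(u)\,h(u+t)\,\dd u\le G\,\varepsilon\,h(t).
\end{gather*}
Moreover, $\int(\varepsilon h-g\star g)=\varepsilon\beta/2-G^2/2=G$. Thus $g\mapsto\varepsilon h-g\star g$ maps $\mathcal G$ into itself, and it is a contraction by (\ref{lip}). Its fixed point $g_\varepsilon$ solves (\ref{wh}). For $0\le\varepsilon'\le\varepsilon$, (\ref{lip}) and (\ref{wh}) give $(1-G)\|g_\varepsilon-g_{\varepsilon'}\|_1\le(\varepsilon-\varepsilon')\beta/2$. Hence $\varepsilon\mapsto g_\varepsilon$ is continuous in $L^1$.

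Next we choose $\varepsilon$. The integrals $I_\pm(\varepsilon):=\int_0^\infty e^{\pm t/2}g_\varepsilon(t)\,\dd t$ are finite, $I_-$ is continuous, and $I_-(\varepsilon)\le\varepsilon\lambda/2$. Integrating (\ref{wh}) against $e^{t/2}+e^{-t/2}$ yields $I_++I_-+I_+I_-=\varepsilon$. Therefore
\begin{gather*}
1+I_+(\varepsilon)=\frac{1+\varepsilon}{1+I_-(\varepsilon)}\ge\frac{1+\varepsilon}{1+\varepsilon\lambda/2}.
\end{gather*}
The left-hand side is continuous and equals one at $\varepsilon=0$. As $\varepsilon\uparrow3/\beta$, the lower bound tends to the right-hand side of (\ref{suff}). So there is an $\varepsilon>0$ with $I_+(\varepsilon)=d-2$.

For this $\varepsilon$, write $g=g_\varepsilon$ and let $T_1,\ldots,T_{d-1}$ be independent with the probability density $e^{t/2}g(t)/(d-2)$ on $(0,\infty)$. We apply Lemma \ref{lem_ops}(b) to $\vec Y=(0,-T_1,\ldots,-T_{d-1})$. The resulting element of $\K_d$ is symmetric and absolutely continuous. Separating the pairs which involve the first point from the others, we find that its density on $(0,\infty)$ is
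\begin{gather*}
(d-1)\,\frac{g}{d-2}+(d-1)(d-2)\,\frac{g\star g}{(d-2)^2}=\frac{d-1}{d-2}\,\varepsilon h.
\end{gather*}
Hence $\eta\in\K_d$, and $A\in\fA^X_d$ because $b=0$.
\end{proof}

For $0<\lambda<1$, let $N(\lambda)$ be the supremum of all $d$ such that every $A\in\fA^U$ with tail dependence coefficient $\lambda$ lies in $\fA^X_d$.

\begin{theorem}[The guaranteed dimension]\label{thm_lambda}
We have $N(\lambda)=5$ for $2/3\le\lambda<1$. For all $0<\lambda<1$,
\begin{gather*}
\max\Big\{5,\ 1+\Big\lfloor\frac{3}{\lambda\log(13/\lambda)}\Big\rfloor\Big\}\le N(\lambda)\le1+\frac{4.61}{\lambda\log(2/\lambda)}.
\end{gather*}
\end{theorem}

\begin{proof}
With $v:=e^{L/2}$, the flat model $A_L$ has the tail dependence coefficient $\lambda_L=2/(v+1)$. This takes every value in $(0,1)$, and $\lambda_L\ge2/3$ if and only if $L\le\log4$. So Theorems \ref{thm_five} and \ref{thm_six} give the first claim, as well as $N\ge5$.

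Next, $\beta_L/\lambda_L=v\log v/(v-1)$. By Jensen's inequality and by $\log v\ge1-1/v$, respectively,
\begin{align*}
\frac{\beta_L}{\lambda_L}&=1+\frac1{v-1}\int_1^v\log x\,\dd x\le1+\log\frac{v+1}2=\log\frac e{\lambda_L},\\
\frac{\beta_L}{\lambda_L}&=\log v+\frac{\log v}{v-1}\ge\log v+\frac1v\ge\log(v+1)=\log\frac2{\lambda_L}.
\end{align*}
The second line and (\ref{upper}) give the upper bound for $N(\lambda)$.

The first line says $\beta_L\le\lambda_L\log(e/\lambda_L)$, and this extends to $L\in\{0,\infty\}$ by continuity. The function $x\mapsto x\log(e/x)$ is concave, and $\beta$ and $\lambda$ are affine in $A$. By (\ref{mix}), every $A\in\fA^U$ thus satisfies $\beta\le\lambda\log(e/\lambda)$. Since $e^{5/2}<13$, we get $\beta+3\lambda/2<\lambda\log(13/\lambda)$. Hence (\ref{suff}) holds whenever $d-1\le3/(\lambda\log(13/\lambda))$, and Lemma \ref{lem_wh} gives the lower bound.
\end{proof}

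\section{Multivariate models: Impossibility of adding one component}\label{sec_multi}

There are several notions of unimodality for laws on $S_n$, see \cite{dj88}. The uniform law on a permutation invariant convex polytope with non-empty interior in $S_n$ has a density which is log-concave, Schur-concave, and non-increasing along all rays from the barycenter. The next result therefore rules out an analogue of Theorem \ref{thm_five} for each of these three notions.

\begin{theorem}[No analogue for $n\ge3$]\label{thm_multi}
Let $n\ge3$. The exchangeable $n$-variate extreme-value copula whose Pickands measure is uniform on
\begin{gather*}
\Big\{\vec q\in S_n\,:\,\max_iq_i\le\frac1{n-1}\Big\}
\end{gather*}
is not $(n+1)$-extendible.
\end{theorem}

The idea is that one very small component forces all the others to be nearly equal, and the center of the simplex does not carry enough mass for this.

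\begin{proof}
By (\ref{expo}), there is a constant $\kappa>0$ such that the exponent measure of the copula has the Lebesgue density $\kappa\,(z_1+\ldots+z_n)^{-n-1}$ on the cone
\begin{gather*}
\Gamma:=\big\{\vec z\in[0,\infty)^n\,:\,(n-1)\max_iz_i\le z_1+\ldots+z_n\big\},
\end{gather*}
and has no mass elsewhere. Suppose that $\Lambda$ is the exponent measure of an exchangeable extension to dimension $n+1$. Then for $\Lambda$-almost all $\vec z$, every subvector of length $n$ lies in $\Gamma$.

For an index set $J$ of size $n-1$, put $D_J:=\sum_{i\in J}(\max_{l\in J}z_l-z_i)$. If $((z_i)_{i\in J},y)\in\Gamma$, then $D_J\le y$, and the converse holds when $y\le\max_{l\in J}z_l$. For $0<\varepsilon<1/2$ consider
\begin{align*}
E&:=\{1\le z_1\le2,\ z_{n+1}\le\varepsilon\},\\
E'&:=\{1\le z_1\le2,\ D_J\le\varepsilon\mbox{ for all }J\subset\{1,\ldots,n\}\mbox{ with }|J|=n-1\}.
\end{align*}
Then $E\subset E'$ up to a null set, so $\Lambda(E)\le\Lambda(E')$. Both sides can be computed from $n$-dimensional margins. We abbreviate $c:=\kappa\int_1^2z^{-n-1}\,\dd z$, and we use that $\{\vec g\in[0,\infty)^m:\sum_ka_kg_k\le y\}$ has the volume $y^m/(m!\,a_1\cdots a_m)$ for $a_1,\ldots,a_m>0$.

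For $E$ we use the margin $(z_1,\ldots,z_{n-1},z_{n+1})$ and $J=\{1,\ldots,n-1\}$. Fix $z_1$. On each of the $(n-1)!$ regions in which the order of $z_1,\ldots,z_{n-1}$ is fixed, the successive gaps $g_1,\ldots,g_{n-2}$, counted from the top, are volume preserving coordinates. In these coordinates $D_J=\sum_k(n-1-k)\,g_k$. Thus $\{D_J\le y\}$ has the volume $(n-1)\,y^{n-2}/(n-2)!$. On $\{D_J\le z_{n+1}\le\varepsilon\}$, the $n$ coordinates sum to $(n-1)z_1+O(\varepsilon)$. Integrating over $y=z_{n+1}\in[0,\varepsilon]$ and over $z_1$ gives
\begin{gather*}
\Lambda(E)=\frac{c}{(n-1)^{n+1}}\,\frac{\varepsilon^{n-1}}{(n-2)!}\,\big(1+O(\varepsilon)\big).
\end{gather*}

For $E'$ we use the margin $(z_1,\ldots,z_n)$, with $n!$ orders and gaps $g_1,\ldots,g_{n-1}$. We keep only the constraint for the set $J$ which omits the second largest coordinate. It reads
\begin{gather*}
(n-2)\,g_1+\sum_{k=2}^{n-1}(n-k)\,g_k\le\varepsilon.
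\end{gather*}
All coefficients are positive since $n\ge3$, and their product is $(n-2)\,(n-2)!$. The coordinates now sum to $nz_1+O(\varepsilon)$, so
\begin{gather*}
\Lambda(E')\le\frac{c}{n^{n+1}}\,\frac n{n-2}\,\frac{\varepsilon^{n-1}}{(n-2)!}\,\big(1+O(\varepsilon)\big).
\end{gather*}
Letting $\varepsilon\to0$, we conclude that
\begin{gather*}
\Big(\frac n{n-1}\Big)^{n+1}\le\frac n{n-2}.
\end{gather*}
For $n=3$ this states $81/16\le3$. For $n\ge4$ the left-hand side exceeds $e$, while the right-hand side is at most $2$. Both cases are contradictions.
\end{proof}

\section{Conclusion}

For exchangeable bivariate extreme-value copulas, unimodality of the Pickands measure guarantees an exchangeable extreme-value extension to dimension five, and in general no extension of any kind to dimension six. The same holds for the larger class of unimodal profiles. For copulas of dimension $n\ge3$, a log-concave Pickands density does not even guarantee $(n+1)$-extendibility. For unimodal profiles with tail dependence coefficient $\lambda$, the guaranteed dimension $N(\lambda)$ equals five on $[2/3,1)$, and all limit points of $N(\lambda)\,\lambda\log(1/\lambda)$ as $\lambda\to0$ lie between $3$ and $4.61$. We have not determined $N(\lambda)$ exactly for general $\lambda<2/3$, nor whether this limit exists.

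\end{document}
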